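# The Price of Robustness in Conveyor-Fed Grid Storage at Maximum Capacity: Tight Distance Bounds and Multi-Robot Makespan Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully packed storage grid can be arranged so that no load has to be relocated, even if loads up to $k$ positions apart in the departure sequence change order. Recent multi-robot experiments on square grids found such $k$-robust arrangements about as fast to execute as ordinary ones. This paper determines how far that finding extends for the storage phase. Consider $n=RC$ loads that a conveyor delivers to a grid with $R\ge2$ rows and $C\ge3K$ columns, where $K=k+1$. For the worst arrival sequence, the least robot travel distance needed to reach any $k$-robust arrangement is
$$\Theta\!\left(n\left(R+\frac{K^2}{C}+\frac{K\log^3R}{R}\right)\right).$$
The lower bound holds for all planners, even with relocations. Divided by $m$, it also bounds the makespan of $m$ robots. The upper bound is attained by a relocation-free, single-robot plan computed offline in polynomial time. Hence robustness costs at most a constant factor in storage distance, for all arrival sequences, exactly when $K=O(\min\{\sqrt n,\,R^2/\log^3R\})$.

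## 1 Introduction

A storage grid without aisles uses all of its floor space, but its loads block one another. When the arrival and departure sequences are known, a suitable arrangement avoids all blocking, provided that the open side of the grid is at least three cells wide [1]. On wider grids the arrangement can also be made *$k$-robust*, so that loads at most $k$ positions apart may leave in either order [2].

Zhang, Geft, Yu and Bekris [3] placed these arrangements in a multi-robot system fed by a conveyor and gave a complete prioritized planner for it. One of their main findings is that robustness is almost free. On random instances with square grids of side up to 30, and with $k$ equal to 40% of the width, robust and non-robust arrangements have similar makespans and travel distances. It is natural to ask whether a good enough planner and arrangement could guarantee this on every instance.

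The conveyor gives a reason for doubt. In the earlier models, a load may enter at any column. In the model of [3], its position in the arrival sequence fixes its entry column. Robustness requires loads with very different departure times to be neighbors, and these loads may enter far apart.

This paper determines the resulting cost up to a constant factor. Write $K=k+1$, take logarithms to base 2, and let
$$F=R+\frac{K^2}{C}+\frac{K\log^3R}{R}.$$

**Contributions:** The following hold at full capacity, for all $R\ge2$ and $C\ge3K$.

- *A lower bound for all arrangements and planners.* For some arrival sequence, every storage plan that ends in a $k$-robust arrangement has distance $\Omega(nF)$. With $m$ robots, its makespan is $\Omega(nF/m)$ (Theorem 1).
- *A matching construction.* Every arrival sequence, if known in advance, admits a $k$-robust arrangement that one robot can store without relocations in $O(nF)$ timesteps (Theorem 2). Applying the construction of [2] to bands of width $\Theta(K)$ gives only $O(n(R+K))$.
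- *The range in which robustness is cheap.* The worst-case ratio between robust and non-robust storage distance is $\Theta(F/R)$. It is bounded exactly when $K=O(\min\{\sqrt n,R^2/\log^3R\})$. The corresponding ratio of storage makespans is $\Omega(F/R)$ for every fleet size $m\le C$ (Theorem 3).

Square grids always lie in the cheap range, in agreement with [3]. Wide grids need not. When $k$ is a fixed fraction of the width, at most a third, the distance ratio is $\Theta(1+C/R)$. For example, on a $10\times1000$ grid with $k=332$, one arrival sequence forces the average load to move more than 25 columns sideways, while its mean depth is 5.5. With $k=0$, every load can be stored within four columns of its entry.

The makespan bound is proved tight for one robot. No general matching upper bound for larger fleets is claimed.

## 2 Related Work

**High-Density Storage and Retrieval.** Puzzle-based storage was introduced by Gue and Kim [4]. Geft, Bekris and Yu [1] characterized relocation-free arrangements by local adjacency conditions and gave an algorithm for three columns. The lane rule of Section 6.1 is their algorithm, adapted to start inside the grid.

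**Departure Uncertainty.** Geft, Zhang, Yu and Bekris [2] defined $k$-robustness. They showed that $3k+3$ columns suffice for it and that $2k+3$ can be necessary. Their construction deals the loads cyclically to three-column strips, and Lemma 4 is a small extension of it. They measure distances experimentally, with free entry columns. The conveyor model and the experimental comparison of makespans are due to [3]. None of [1–3] proves a lower bound on distance or makespan that grows with $k$.

**Multiscale Methods.** The lower bound uses the van der Corput sequence [5]. It adds up contributions from many length scales of a spanning forest, in the spirit of the stretch lower bound of Alon, Karp, Peleg and West for grids [6]. The upper bound uses a blocked form of McCreight's priority search tree [7] and a recursive layout resembling an H-tree. It also uses the integrality of the bipartite matching polytope [8]: a fractional matching that saturates one side can be replaced, in polynomial time, by an integral one that saturates that side and has no greater cost.

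## 3 Problem Formulation

### 3.1 System Setup

**Environment and Layout.** The model is that of [3]. The storage area has $R\ge2$ rows and $C$ columns. An I/O row runs along its front. The *depth* of a cell is its distance from the I/O row, so the front row has depth 1. There are $n=RC$ loads, labeled $1,\dots,n$ in their planned departure order $D$. An *arrangement* $\mathcal A$ is a bijection from loads to storage cells.

**Robot Actions.** In one timestep a robot can advance one cell, rotate, pick up a load, drop it, or wait. Unloaded robots can drive beneath loads. Once off the conveyor, a load moves only when carried, and a robot carries one load at a time. The precise rules for collisions between robots are immaterial here. The lower bounds ignore them, and in the plans constructed below no two robots ever use the same cell.

**Conveyor.** Loads arrive in the order $A=(a_1,\dots,a_n)$, in $R$ batches with one load per column. Load $a_i$ is pushed onto the I/O row, on request, at its *entry column*
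$$x(a_i)=1+((i-1)\bmod C).$$
The next batch appears when the current one has left the conveyor. Every function $x$ that assigns $R$ loads to each column arises from some arrival sequence.

### 3.2 Problem Definition

An arrangement *satisfies* an arrival or departure sequence if the loads can be stored or retrieved one at a time in that order, with no other load being moved. A *$k$-bounded perturbation* of $D$ is an ordering in which any two inverted labels differ by at most $k$. An arrangement is *$k$-robust* if it satisfies all such orderings.

The *distance* of a plan is the total number of robot moves, and its *makespan* is the number of timesteps. Let $\mathrm{Dist}(A,k)$ be the least distance of a storage plan that ends in a $k$-robust arrangement. Let $T_m(A,k)$ be the least makespan of such a plan with at most $m$ robots. In both cases the planner knows $A$, chooses the arrangement and the robots' starting cells, and may relocate loads.

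## 4 Preliminaries

**Definition 1.** A load is *$D$-supported* if it is in the front row or has a neighbor whose label is smaller by at least $K$. It is *$A$-supported* if it is in the front row or has a neighbor that arrives later.

**Fact 1** ([1, Observations 2 and 3], [2, Proposition 1]). *An arrangement satisfies $A$ if and only if every load is $A$-supported. It is $k$-robust if and only if every load is $D$-supported.*

Fix one supporting neighbor of the relevant kind for each load outside the front row. Following these neighbors gives a *support path* to the front row. The path is simple, because labels or arrival times are strictly monotone along it. An $A$-support path is empty when its first load arrives, so it is a valid storage path.

Let $\mathrm{col}(\ell)$ be the column in which load $\ell$ is stored. The *offset* of an arrangement is
$$\mathrm{Off}(\mathcal A)=\sum_\ell|\mathrm{col}(\ell)-x(\ell)|.$$
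Each load must be carried from its entry cell to its storage cell. Every plan ending in $\mathcal A$ therefore has distance at least
$$n(R+1)/2+\mathrm{Off}(\mathcal A).\tag{1}$$

**Definition 2.** The *crowding* $\kappa(S)$ of a set of loads is the largest number of its members among $K$ consecutive labels.

The words *smallest* and *rank* always refer to label order. If two members of $S$ differ in rank by at least $\kappa(S)$, their labels differ by at least $K$.

## 5 Hard Arrival Sequences

### 5.1 Sorted Columns

**Lemma 1.** *Let $x(\ell)=\lceil\ell/R\rceil$ and $K\le C$. Every $k$-robust arrangement satisfies*
$$\text{(a)}\quad \mathrm{Off}(\mathcal A)\ge\frac{(R-3)(K^2-1)}3,\qquad\qquad\text{(b)}\quad\mathrm{Off}(\mathcal A)\ge\frac n8\Big(\frac KR-2\Big).$$

*Proof.* (a) Labels drop by at least $K$ at each step of a $D$-support path, so load $\ell$ has depth at most $\lceil\ell/K\rceil$. The loads entering in the first $j$ columns are $1,\dots,jR$. At most $j\lceil jR/K\rceil$ of them are stored in these columns. The others cross the boundary after column $j$. Since the grid is full, equally many loads cross it in the opposite direction. Thus
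$$\mathrm{Off}(\mathcal A)\ge2\sum_{j=1}^{K-1}j\Big(R-\frac{jR}K-1\Big)=\frac{R(K^2-1)}3-K(K-1),$$
which implies (a).

(b) A load and its $D$-support enter at least $K/R-1$ columns apart and are stored at most one column apart. Their offsets sum to at least $K/R-2$. There are $n-C\ge n/2$ such pairs, and each load belongs to at most four. ∎

### 5.2 Bit-Reversed Blocks

Part (a) concerns only the earliest loads, and its effect per load fades as $C$ grows. The next sequence forces a cost throughout the grid.

Let $u=\lfloor K/R\rfloor$. Cut the columns into *blocks* $0,1,2,\dots$ of width $u$, the last possibly narrower. For a block index $\beta=\sum_i\beta_i2^i$ in binary, let $\theta(\beta)=\sum_i\beta_i2^{-i-1}$. Give consecutive labels to the loads entering in each block, taking the blocks in increasing order of $\theta$.

The values of $\theta$ in a half-open dyadic interval of length $2^{-a}$ come from one residue class modulo $2^a$. An interval of length $\delta\le1$ is covered by two dyadic intervals of equal length less than $2\delta$. Consequently, for every $\delta>0$:

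> **(2)** Among at most $z$ consecutive blocks, at most $4z\delta+2$ have their $\theta$-value in a given interval of length $\delta$.

A long support path must therefore either descend quickly in $\theta$ or use loads that entered far away. It cannot descend quickly at all scales, since $\theta\ge0$.

**Lemma 2.** *If $R$ is sufficiently large and $K\ge R^{3/2}$, every $k$-robust arrangement for this sequence has offset $\Omega(nK\log^3R/R)$.*

*Proof.* Let $J=\lfloor(\log R)/5\rfloor$. For large $R$, we have $J\ge6$ and $2^{2J+1}\le\lfloor\sqrt R\rfloor\le u$. For a load $\ell$ entering in block $\beta$, put
$$t(\ell)=\theta(\beta)+\frac1R,\qquad e(\ell)=2+\frac{|\mathrm{col}(\ell)-x(\ell)|}u,\qquad f_j(\ell)=\min\Big\{\frac{J2^j}{t(\ell)},\ \frac{e(\ell)^2\,t(\ell)}{J2^j}\Big\}.$$
The two terms of the minimum have product $e(\ell)^2$, and the first doubles with $j$. Summing two geometric series gives
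$$\sum_jf_j(\ell)\le4e(\ell).\tag{3}$$

Call a load *deep* if its depth exceeds $\sqrt R$. For a deep load $v$, let $v=v_0,v_1,\dots$ be its $D$-support path. A block has at most $K$ consecutive labels, so these loads come from distinct blocks and $t$ strictly decreases along the path. For $J<j\le2J$, let
$$Q_j(v)=\{v_i:2^j\le i<2^{j+1}\}.$$
Its members are stored within distance less than $2^{j+1}$ of $v$. Hence a given load belongs to $Q_j(v)$ for at most $16\cdot4^j$ choices of $v$. By (3),
$$\sum_{v\text{ deep}}\ \sum_{j=J+1}^{2J}4^{-j}\sum_{\ell\in Q_j(v)}f_j(\ell)\ \le\ 64\sum_\ell e(\ell).\tag{4}$$

*The contribution of one deep load.* Fix $v$ and write $t_j=t(v_{2^j})$. Call an index $j\in\{J+1,\dots,2J\}$ *good* if
$$\sqrt{t_j}-\sqrt{t_{j+1}}\le\frac{4\sqrt{t(v)}}J\qquad\text{and}\qquad t_{j+1}\ge2^{-24}t_j.$$
By telescoping, the first condition fails at most $J/4$ times. Since $1/R\le t\le2$, the second fails at most $\log(2R)/24\le(5J+6)/24\le J/4$ times. At least $J/2$ indices are therefore good.

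For a good $j$, the values of $t$ on $Q_j(v)$ lie in an interval of length
$$t_j-t_{j+1}\le\delta:=8\sqrt{t_j\,t(v)}\,/J.$$
Let $z=2^j/(32\delta)$. A member of $Q_j(v)$ with $e(\ell)\le z$ enters within $(z-1)u$ columns of $\mathrm{col}(v)$. All such members come from at most $2z$ consecutive blocks. By (2), there are at most $8z\delta+2\le2^{j-1}$ of them.

The other members number at least $2^{j-1}$. They have $e(\ell)>z$ and $2^{-24}t_j\le t(\ell)\le t(v)$. Substitution gives $f_j(\ell)\ge2^{-40}J2^j/t(v)$. Thus $v$ contributes at least $2^{-42}J^2/t(v)$ to the left side of (4).

*The sum over deep loads.* Let $1\le a\le J$. The blocks whose index is divisible by $2^a$ contain at least $n/2^a$ loads, all with $1/t\ge2^{a-1}$. At most $n/\sqrt R\le n/2^{a+1}$ loads are not deep. So at least $n/2^{a+1}$ deep loads have $1/t\ge2^{a-1}$. Every $y>0$ satisfies $y\ge\sum_{a\ge1:\,2^{a-1}\le y}2^{a-2}$, and therefore
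$$\sum_{v\text{ deep}}\frac1{t(v)}\ge\sum_{a=1}^J2^{a-2}\frac n{2^{a+1}}=\frac{Jn}8.$$
Now (4) gives $2n+\mathrm{Off}(\mathcal A)/u=\sum_\ell e(\ell)\ge2^{-51}J^3n$, which proves the lemma. ∎

The constants in Lemma 2 are not optimized, and its content is asymptotic. At practical sizes, Lemma 1 is the relevant bound.

## 6 Robust Arrangement Algorithm

The algorithm divides the grid into *tiles*, which are rectangles of full depth. Each tile is filled around a branching skeleton. The few loads near the trunk need widely separated labels and may come from far away. The many loads near the leaves may have close labels and mostly enter nearby. The skeleton must provide both kinds of support, whatever the arrival order.

### 6.1 Filling Rules

A region is filled from a *pool* of unplaced loads. A filled cell is **red** if its label is at least $K$ below every label in the pool. It is **blue** if its load arrives after every load in the pool. A cell may have both colors, and I/O cells are given both. Colors persist when the pool shrinks or is divided. A pool load placed next to a red cell is $D$-supported, and one placed next to a blue cell is $A$-supported.

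The rules rely on the following condition, which is verified each time they are applied.

> **Gap condition.** Whenever a rule takes the smallest load of the pool, its label is at least $K$ below all other labels in the pool.

Under this condition, placing the smallest load makes a cell red. Placing the last-arriving load always makes it blue. This gives the **cell rule**: an empty cell adjacent to both colors can be filled with either color, and its load has both supports.

**Lemma 3 (lane rule, after [1]).** *Consider an empty rectangle made of three parallel lanes, numbered 1, 2, 3 in order and starting at the same end. Suppose that the first cell of lane 1 is adjacent to red, that of lane 2 to blue, and that of lane 3 to both colors. Under the gap condition, the lanes can be filled red, blue and red, respectively, with both supports for every load. The last cell of lane 3 may be made blue instead. The same holds with the colors exchanged.*

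*Proof.* While no lane is full, let $y$ be the smallest load of the pool and $y'$ its last arrival.

- If $y\ne y'$, append $y$ to lane 1 and $y'$ to lane 2. They lie side by side. Each gets one support from the other, and one from its predecessor in the lane or from the hypothesis. They become red and blue, respectively.
- If $y=y'$, append it to lane 3. It gets both supports from its predecessor or from the hypothesis, and it takes both colors.

If lanes 1 and 2 fill first, complete lane 3 in red by the cell rule, using lane 2 for blue neighbors. Its last cell can take either color. If lane 3 fills first, all its cells have both colors. Complete lane 2 in blue and then lane 1 in red by the cell rule. Exchanging the roles of $y$ and $y'$ exchanges the colors. ∎

**Lemma 4.** *Let $X$ consist of $dw$ loads, with $w\ge3$ and $\kappa(X)\le w/3$. Then $X$ can fill a rectangle of depth $d$ and width $w$ at the front of the grid, with both supports for every load and support paths of length $O(d)$.*

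*Proof.* Let $q=\lfloor w/3\rfloor\ge\kappa(X)$. Deal the $3qd$ smallest loads cyclically into $q$ sets. Labels within a set differ by at least $K$, so the gap condition holds. Fill a three-column strip with each set by the lane rule, starting from the I/O row.

At most two columns remain. Put them on opposite sides of the first strip. Fill each with $d$ remaining loads, with later arrivals nearer the front. This provides $A$-support. Each remaining load exceeds every load of the first strip in rank by at least $q$, which provides $D$-support. ∎

A *room* is an empty rectangle bordered by a blue wall on one side and red walls on the other three. Draw it with the blue wall at the bottom. Three operations turn a room into smaller rooms, giving both supports to every load they place.

**Turn.** By the cell rule, fill the left column in blue from the bottom up. Then fill the rest of the bottom row in red from right to left. The remaining room has its blue wall on the left.

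**Shave.** Remove the smallest load from the pool repeatedly, until there are enough loads for the left column. Place them there with later arrivals nearer the bottom. The left wall provides $D$-support and the cell below provides $A$-support. The new column is red.

**Split.** Choose three adjacent columns. Fill the bottom row in red from both ends, up to these columns. Apply the lane rule upward in them, stopping one row short of the top. The top cell of the middle lane now touches blue below and red above. Make it blue, and extend the blue along the top row in both directions. Two rooms remain, each with its blue wall on top (Fig. 1).

```
  r r r r r r r r r
r B B B B B B B B B r
r . . . R B R . . . r
r . . . R B R . . . r
r R R R R B R R R R r
  b b b b b b b b b
```
**Fig. 1.** A split. Lowercase letters are the old walls, capitals are newly filled cells, and dots are the two new rooms.

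### 6.2 Filling a Tile

**Definition 3.** A set $S$ is *spread for width $w$* if, for every $i\ge0$, its members of rank at most $26\sum_{j=0}^i\big(R+\sqrt{2^jRw}\big)$ have crowding at most $2^i$.

The next lemma also accommodates a set $X$ of exceptional loads, which are stored near the front.

**Lemma 5.** *Let $48\le w\le R$. Let $S$ and $X$ be disjoint sets with $|S|+|X|=Rw$, where $S$ is spread for width $w$, $|X|\le Rw/4$ and $\kappa(X)\le w/4$. For every arrival order, $S\cup X$ can fill a tile of width $w$, with both supports for every load and support paths of length $O(R)$.*

*Proof.* Move at most $w-9$ of the smallest loads of $S$ to $X$, so that $|X|=d(w-9)$ for an integer $d\ge1$. The moved loads have crowding at most 1. Now $\kappa(X)\le w/4+1\le(w-9)/3$ and $d\le R/2+1\le R-7$. The set $S$ still meets Definition 3 with 25 in place of 26.

*The frame.* With $S$ as the pool, proceed as follows.

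1. Fill columns $1,2,3$ blue, red, blue by the lane rule, starting from the I/O row.
2. Do the same with columns $w,w-1,w-2$ as lanes $1,2,3$. Make the last cell of column $w-2$ red.
3. Fill column $w-3$ in red from depth 1 to depth $R-3$ by the cell rule.
4. Use the rows at depths $R,R-1,R-2$ as lanes $1,2,3$, running from column $w-3$ to column 4. Steps 2 and 3 supply the required neighbors. Fill these lanes red, blue, red.
5. The remaining rectangle is a room. Column 3 is its blue wall, and the I/O row is one of its red walls. Split it along the rows at depths $d+1,d+2,d+3$.

These steps fill at most $15R$ cells. They leave a $d\times(w-9)$ rectangle at the front, which is filled independently with $X$ by Lemma 4. They also leave a room at the back, whose area equals the size of the pool.

*The rounds.* In round $i=0,1,\dots$, treat each current room as follows. If its shorter side is at most 6, shave it until it is full. Otherwise, turn if necessary so that the blue wall runs along what was the longer side. Shave once if necessary to make the length of this wall odd, and split in the middle. Deal the remaining pool alternately, in label order, to the two congruent rooms that result.

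A room with longer side $a$ receives at most $8a$ loads in its round. Let $a_i$ be the longer side at the start of round $i$. Suppose that the depth has been halved $p$ times and the width $q$ times, so that $p+q=i$. When a dimension was last halved, it was the longer one and hence at least $a_i$. This gives $a_i\le2R/2^p$, which also holds for $p=0$, and $a_i\le2w/2^q$ if $q\ge1$. Treating $q=0$ and $q\ge1$ separately,
$$a_i\le2R/2^i+2\sqrt{Rw/2^i}.$$
Count the frame as part of round 0. Then round $i$ removes at most
$$N_i=24\cdot2^{-i}\big(R+\sqrt{2^iRw}\big)$$
loads from each pool.

*The gap condition.* Consecutive members of a pool of round $i$ differ by at least $2^i$ in their rank in $S$. The $r$-th member of a pool of round $i+1$ had rank at most $2r+N_i$ in its parent pool. By induction, the $r$-th member of a pool of round $i$ has rank at most $2^ir+\sum_{j<i}2^jN_j$ in $S$.

A load taken as the smallest in round $i$, and the next smallest at that moment, both had rank at most $N_i+1$ in the pool when the round began. Since $2^i\le Rw$, their ranks in $S$ are at most
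$$2^i+\sum_{j\le i}2^jN_j\le25\sum_{j\le i}\big(R+\sqrt{2^jRw}\big).$$
This part of $S$ has crowding at most $2^i$, so their labels differ by at least $K$.

*Path lengths.* A support path of a load in $S$ uses only cells filled in the round of its own room or of an ancestor room. Its length is at most $\sum_iN_i=O(R)$. ∎

### 6.3 Assigning Loads to Tiles

It remains to form the sets required by Lemma 5 without moving the loads far. Write $L=\log R$.

**Lemma 6.** *There are constants $c$ and $R_0$ such that the following holds whenever $R\ge R_0$, $K\ge R$ and $cK\le C\le2KR$. The loads can be partitioned in polynomial time into sets $S_\tau,X_\tau$, where each pair meets the hypotheses of Lemma 5 for some width $w_\tau$. Each tile $\tau$ has an anchor column $p_\tau$, and*
$$\sum_\tau\ \sum_{\ell\in S_\tau\cup X_\tau}|x(\ell)-p_\tau|=O(nF).\tag{5}$$

The proof gives each tile a set of mostly local loads and then fetches successively earlier layers for its skeleton. To prevent too many tiles from competing for the same loads, each tile holds a private set of *tokens*. Tokens are loads used only for bookkeeping, and they need not be stored in that tile.

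*Proof.* Throughout, $R$ is sufficiently large. The constant $c$ is chosen in Step 5, and the implicit constants before that step do not depend on it.

**Parameters.** Let
$$b=\lfloor R^2/L\rfloor,\qquad h_i=\big\lceil40\cdot2^{-i}\big(R+\sqrt{2^ib}\big)\big\rceil,\qquad s_i=2^ih_i.$$
Let $I$ be the largest integer with $\sum_{i=0}^{I-1}s_i\le b/100$. Since $s_i\ge40\sqrt{2^ib}$, we have $2^I\le b$ and $I=O(L)$. Since $RL=o(b)$, maximality gives $2^I=\Theta(b)$. Hence $s_{I-1}\ge\gamma b$ for a constant $\gamma>0$. For $0\le i<I$, put
$$K_i=\max\{K,\lceil b/h_i\rceil\},\quad\sigma_i=2h_iK_i,\quad\lambda_i=\frac1{2I}+\frac1{4(I-i)^2},\quad M_i=\lceil8\sigma_i/\lambda_i\rceil.$$
Then $2b\le\sigma_i=O(h_iK+b)$ and $\sum_i\lambda_i\le1$. Geometric summation, with $K\ge R$, gives
$$\sum_{j=i}^{I-1}h_j=O(h_i),\quad\sum_i\sigma_i=O(RK),\quad\sum_is_ih_i=O(bL),\quad\sum_is_i(I-i)^3=O(b).\tag{6}$$
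The last two use $R^2=O(bL)$ and $RL^4=O(b)$.

Let $b_I=\lfloor b/2\rfloor$ and $b_i=\lfloor b_{i+1}/(1+\lambda_i)\rfloor$. Then $b_i\ge b_I\exp(-1)-I\ge b/8$. Let $g=\lceil K/2^I\rceil$ and $M=gb$, so that $K\le M=O(K+b)$.

Finally, let $E$ be the shortest initial interval of labels such that $|E|\ge M+4\sum_i\sigma_i$ and $M$ divides $n-|E|$. Then $|E|=O(RK)$, which is less than $n$ once $c$ is large.

**Group trees.** Order the loads by entry column, breaking ties arbitrarily. For a set $U$ of loads and a size $M'\ge K$, define a binary tree of *groups* as follows. The root holds the $M'$ smallest labels of $U$, or all of $U$ if there are fewer. Cut the rest, in column order, into chunks of size $M'$, the last possibly smaller. Recurse on the union of the first half of the chunks, and on the union of the others.

A group with a child is full, and its labels are smaller than its children's. If $M'$ divides $|U|$, every group is full. Since $n\le2KR^2$, the height is $O(L)$. Subtrees at the same level occupy disjoint intervals of the column order.

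The root will be given an extra parent group of still smaller labels, called the *cap*. Let $\mathrm{span}(P)$ be the largest difference of entry columns within the union of a group $P$ and its parent. The spans at one level sum to at most $2C$. Hence, summing over all groups other than the cap,
$$\sum_P\mathrm{span}(P)=O(CL).\tag{7}$$

**Step 1: Home sets.** Build the tree with group size $M$ on the loads outside $E$. Its cap consists of the $M$ largest labels of $E$. Deal each group other than the cap cyclically, in label order, into $g$ *home sets*. Create one tile $\tau$ for each home set $H_\tau$. Then $|H_\tau|=b$ and $\kappa(H_\tau)\le\lceil K/g\rceil\le2^I$. Let $p_\tau$ be the entry column of any member of $H_\tau$.

Give each tile $b_I$ tokens from the parent of its group. A parent has $gb$ loads and serves at most $2g$ tiles, so the token sets can be disjoint.

The *radius* of a tile is the largest value of $|x(\ell)-p_\tau|$ over its tokens and its most recently acquired set, which for now is $H_\tau$. By (7), the radii sum to
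$$\rho_I=O(MCL/b).$$

**Step 2: Stretches.** For $i=I-1,\dots,0$, each tile acquires a *stretch* of $\sigma_i$ loads and replaces its tokens. The following invariant holds before stage $i$:

> Each tile has $b_{i+1}$ tokens, all smaller than every load of its home set and of its previous stretches. The token sets are disjoint and lie in $U_i=\{\ell:\ell>|E|-M-4\sum_{j>i}\sigma_j\}$.

Build the tree on $U_i$ with group size $M_i$. Its cap consists of the $4\sigma_i$ largest labels outside $U_i$. A *site* is a pair $(P,r)$, where $P$ is a group, possibly the cap, and $r$ is a positive multiple of $b_i$ with $r+\sigma_i\le|P|$. Its stretch consists of the loads of $P$ with ranks in $(r,r+\sigma_i]$. Its new tokens are those with ranks in $(r-b_i,r]$. A full group has at least $M_i/(2b_i)$ sites, and the cap has at least $2\sigma_i/b_i$.

Each current token casts one vote. Suppose that it has rank $q$ in its group $P$.

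- If $q\ge\sigma_i+b_i$, it votes for the site $\big(P,\,b_i\lfloor(q-\sigma_i)/b_i\rfloor\big)$.
- Otherwise, it divides its vote equally among the sites of the parent of $P$.

In both cases, no load in the stretch of such a site exceeds the token.

A site receives at most $b_i$ votes from its own group. Each group sends at most $2\sigma_i$ votes to its parent. A site outside the cap therefore receives at most
$$b_i+4\sigma_i\cdot\frac{2b_i}{M_i}\le(1+\lambda_i)b_i\le b_{i+1}$$
votes. The cap holds no current tokens and has one child, so each of its sites receives at most $b_i$ votes. Dividing the votes by $b_{i+1}$ gives a fractional matching of tiles to sites that saturates every tile.

Let the cost of matching $\tau$ to $(P,r)$ be $\max_{\ell\in P}|x(\ell)-p_\tau|$. For a vote cast by a token of $\tau$, this is at most the current radius of $\tau$ plus the span of the token's group. Each group contains at most $M_i$ tokens. By (7), the fractional matching has cost at most $\rho_{i+1}+O(M_iCL/b)$, where $\rho_{i+1}$ is the current sum of radii.

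Choose an integral matching of no greater cost. Give each tile the stretch and the new tokens of its site. Distinct sites have disjoint token sets, so the invariant is preserved. The new sum of radii $\rho_i$ is at most the cost of the matching. Since $M_i=O(h_iKL+b(I-i)^2)$, the first estimate in (6) gives
$$\rho_i=O\Big(\frac{CL}b\big(h_iKL+b(I-i)^3\big)\Big).\tag{8}$$

**Step 3: Layers.** Cut each stretch of stage $i$, in label order, into $2h_i$ segments of $K_i$ loads. *Layer $i$* of its tile will consist of $2^i$ loads from each of the segments $1,3,\dots,2h_i-1$, for a total of $s_i$ loads.

All layers of all tiles can be chosen disjointly. To see this, distribute each requested load uniformly over its segment. A stretch of stage $i$ then puts weight at most $2^i/K_i=2s_i/\sigma_i$ on any load. A load lies in at most $\sigma_i/b_i+1\le9\sigma_i/b$ stretches of that stage. Its total weight is therefore at most $18\sum_is_i/b<1$. Matching integrality gives the disjoint choice.

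Let $S_\tau$ consist of the layers of $\tau$, together with the members of $H_\tau$ that belong to no layer of any tile. Then $\gamma b\le|S_\tau|\le1.01b$. In label order, $S_\tau$ lists layers $0,1,\dots,I-1$ and then the home loads. Each used segment is separated from all later parts by an unused segment of at least $K$ labels. Thus $K$ consecutive labels meet at most one used segment of $\tau$, and if they meet one, they miss $H_\tau$. It follows that:

> **(9)** For $i<I$, the $s_0+\dots+s_i$ smallest members of $S_\tau$ have crowding at most $2^i$. Also, $\kappa(S_\tau)\le2^I$.

**Step 4: The cost so far.** The home loads contribute at most $b\rho_I=O(CKL+CR^2)$ to (5). By (6) and (8), the layers contribute at most
$$\sum_is_i\rho_i=O\Big(\frac{CKL^2}b\sum_is_ih_i+CL\sum_is_i(I-i)^3\Big)=O(CKL^3+CR^2).$$
Both contributions are $O(nF)$.

**Step 5: The earliest loads.** Only members of $E$ remain unassigned. Cut the columns into *zones* of width between $cK$ and $2cK$. At least $cKR$ loads enter in each zone, and $O(RK)$ of them belong to $E$.

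At each level of the tree of Step 1, at most two groups have loads both inside and outside a given zone. Such groups account for $O(ML)=O(RK)$ loads. For large $c$, at least $cKR/2$ loads therefore belong to groups lying entirely in the zone. Hence at least $cKR/(2b)$ tiles are anchored there.

Deal the unassigned loads of each zone cyclically, in label order, to the tiles anchored in it. This defines sets $X_\tau$ with
$$|X_\tau|\le\frac{2b|E|}{cKR}+1,\qquad\kappa(X_\tau)\le\frac{2b}{cR}+1.$$
Fix $c$ large enough that, for all large $R$,
$$|X_\tau|+R\le\gamma b/8,\qquad\kappa(X_\tau)+1\le\gamma b/(8R).\tag{10}$$
These loads contribute at most $2cK|E|=O(RK^2)=O(nK^2/C)$ to (5).

**Step 6: Whole columns.** Process the tiles in order of their anchors. Each passes fewer than $R$ of the smallest members of $S_\tau$ to the exceptional set of the next tile, so that its own total becomes a multiple $Rw_\tau$ of $R$. The last total is automatically a multiple of $R$. This adds at most $RC$ to (5), and each passed set has crowding at most 1.

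Now $\gamma b/2\le Rw_\tau\le2b$, so $48\le w_\tau\le R$ for large $R$. By (10), $|X_\tau|\le Rw_\tau/4$ and $\kappa(X_\tau)\le w_\tau/4$. For $i<I$,
$$\sum_{j\le i}s_j-R\ \ge\ 26\sum_{j\le i}\big(R+\sqrt{2^jRw_\tau}\big),$$
because $26\sqrt2<40$. By (9), $S_\tau$ is therefore spread for width $w_\tau$. Every step consists of sorting or bipartite matching, so the running time is polynomial. ∎

## 7 Properties

This section combines the preceding lemmas into the main bounds. Throughout, $R\ge2$ and $C\ge3K$, and all implicit constants are absolute.

**Theorem 1.** *There is an arrival sequence $A$ with $\mathrm{Dist}(A,k)=\Omega(nF)$ and $T_m(A,k)=\Omega(nF/m)$ for every $m\ge1$.*

*Proof.* Fix a constant $R_1\ge4$ beyond which Lemma 2 applies. If $R<R_1$, then $F=O(K)$. Inequality (1) and Lemma 1(b) give distance $\Omega(nK)$.

Let $R\ge R_1$. Inequality (1) and Lemma 1(a) give a sequence with distance $\Omega(n(R+K^2/C))$. If $K<R^{3/2}$, the third term of $F$ is $O(R)$, and this suffices. Otherwise, Lemma 2 gives a sequence with distance $\Omega(nK\log^3R/R)$. Take the sequence with the larger bound.

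At most $m$ moves occur in a timestep, which gives the makespan bound. ∎

The proof uses only $K\le C$. It therefore also covers the value $k=0.4C$ used in [3], with the cost read as infinite if no plan exists.

**Theorem 2.** *For every arrival sequence $A$, a $k$-robust arrangement satisfying $A$ can be computed in polynomial time, with offset $O(nF)$ and all support paths of length $O(R)$. One robot can store it in arrival order, without relocations, in $O(nF)$ timesteps.*

*Proof.* Take $c$ and $R_0$ from Lemma 6, and assume $R_0\ge c$.

Suppose first that $K<R$, or $R<R_0$, or $C<cK$. In each case $K=O(F)$. Cut the columns into bands of width between $3K$ and $6K$. Apply Lemma 4 to the loads entering in each band, whose crowding is at most $K$. The offset is $O(nK)=O(nF)$.

Suppose next that none of these cases holds and that $C\le2KR$. Apply Lemma 6, place the tiles from left to right in order of their anchors, and fill them by Lemma 5. Let $p(\ell)$ be the anchor of the tile of $\ell$. The multisets $\{\mathrm{col}(\ell)\}$ and $\{x(\ell)\}$ are equal, since both contain each column $R$ times. The pairing of $p(\ell)$ with $\mathrm{col}(\ell)$ is monotone, and a monotone pairing on a line minimizes total distance. Thus
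$$\mathrm{Off}(\mathcal A)\le\sum_\ell|x(\ell)-p(\ell)|+\sum_\ell|p(\ell)-\mathrm{col}(\ell)|\le2\sum_\ell|x(\ell)-p(\ell)|=O(nF).$$

In the remaining case, $C>2KR$. Cut the columns into bands of width $C'\in[KR,2KR]$. Relabel the loads entering in each band by rank, and apply the previous case. A rank difference of at least $K$ implies a label difference of at least $K$, so the supports remain valid. Since $K^2/C'\le K/R$, the total offset is again $O(nF)$.

In all cases, Fact 1 shows that the arrangement is $k$-robust and satisfies $A$. For each load in turn, the robot picks it up, drives along the I/O row to the end of its $A$-support path, follows that path, drops the load, and retraces its route. This takes $O(R+|\mathrm{col}(\ell)-x(\ell)|)$ timesteps, including rotations. Moving between successive entry columns takes $O(n)$ timesteps in total. ∎

**Theorem 3 (price of robustness).** *Let*
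$$\Phi=\frac FR=1+\frac{K^2}n+\frac{K\log^3R}{R^2}.$$
*Then*
$$\max_A\frac{\mathrm{Dist}(A,k)}{\mathrm{Dist}(A,0)}=\Theta(\Phi),\qquad\max_A\frac{T_1(A,k)}{T_1(A,0)}=\Theta(\Phi),$$
*and for every $1\le m\le C$,*
$$\max_A\frac{T_m(A,k)}{T_m(A,0)}=\Omega(\Phi).$$
*In particular, the first two ratios are bounded if and only if $K=O(\min\{\sqrt n,R^2/\log^3R\})$. This condition is necessary for the third ratio to be bounded.*

*Proof.* By Theorems 1 and 2, it suffices to show that every $A$ has $\mathrm{Dist}(A,0)=\Theta(nR)$ and $T_m(A,0)=\Theta(nR/m)$ for $m\le C$. The lower bounds follow from (1).

For the upper bounds, cut the columns into $\lfloor C/3\rfloor$ bands of width 3 to 5. Arrange the loads entering in each band by Lemma 4 with $K=1$. Use $\min\{m,\lfloor C/3\rfloor\}$ robots, and give each $O(C/m)$ consecutive bands. Each robot stays in its own columns and stores its loads in arrival order, in $O(R)$ timesteps per load. A batch then takes $O(RC/m)$ timesteps, and there are $R$ batches. ∎

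## 8 Conclusion

This paper determines, up to a constant factor, the worst-case storage distance of $k$-robust arrangements in a full conveyor-fed grid with $C\ge3k+3$. There are two separate obstacles to cheap robustness. The earliest departures must be spread along the front, which becomes expensive beyond $k\approx\sqrt n$. Every deep load also needs a long chain of much earlier loads, which becomes expensive beyond $k\approx R^2/\log^3R$. No improvement in multi-robot coordination can remove either obstacle, and the construction shows that there is no further one for travel distance.

Several questions remain. For large fleets, congestion on the I/O row may push the optimal makespan above $nF/m$. The hard sequences are structured, and random arrivals may be much cheaper even on wide grids. Finally, the construction reads the whole arrival sequence and has large constants, so a practical version with limited lookahead would be useful.
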